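# Bounding Reachability Probabilities of Polynomial Stochastic Systems without Non-degeneracy Assumptions: A Nearly Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast sum-of-squares barrier bounds converge for stochastic differential equations (SDEs). Two probabilities are considered under a state constraint: that of reaching a target within a finite horizon, and that of being in the target at a given instant. The drift and diffusion are arbitrary polynomials, so the noise may be degenerate or absent. The constraint set and the target are bounded basic semialgebraic sets satisfying the Mangasarian–Fromovitz condition. We prove that semidefinite programs of degree $d$, with Dirichlet boundary conditions, give upper and lower bounds whose gap, integrated over the initial state, is $O((\log d)^3/d)$. For both probabilities this is optimal in the worst case, up to the logarithmic factor. The rate $1/d$ also holds, up to logarithms, from almost every initial state and from every initial state satisfying Hörmander's condition.

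## 1. Introduction

In many stochastic models, noise does not act in every direction. Random forces change the velocity of a mechanical system but not directly its position, and multiplicative noise vanishes at an equilibrium. A verification method for SDEs therefore has to cope with degenerate diffusion.

Barrier functions bound reachability probabilities through differential inequalities, which become semidefinite programs when the data are polynomial. Upper bounds were developed in [2–5]. Xue [1] gave a framework for upper and lower bounds, both over a horizon and at an instant, which includes deterministic systems; see also [6]. These results prove that the bounds are valid, but do not say how accurate they can be. For uniformly elliptic systems in smooth domains, Xue [7] proved that polynomial barriers are complete for upper-bounding finite-horizon exit probabilities, and [8] treats an infinite-horizon problem. Related hierarchies converge by [9, 10]. None of these convergence results gives a rate. Algebraic rates for optimal control, volume computation and exit locations of non-degenerate diffusions were obtained in [11]. Sharp degree bounds in Putinar's theorem are now known [12, 13], but they concern one fixed polynomial, whereas accurate barriers grow in degree and steepness.

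Degenerate noise adds a further difficulty. The reachability probability can be discontinuous in the initial state, and trajectories can touch a boundary without crossing it [14]. There may thus be no regular solution of a partial differential equation to approximate.

We show that one rate nevertheless holds for all polynomial SDEs. The contributions are listed below. They assume that the sets satisfy Assumption 1, and the constants may depend on the system, the sets and the horizon.

1. **Stability without non-degeneracy.** Suitably measured perturbations of size $\kappa$ change both probabilities by $O(\kappa)$ on average over the initial state (Theorem 1). As a by-product, the average bias of Euler–Maruyama estimates has order $1/2$, up to a logarithm (Corollary 1).
2. **A universal rate.** The gap between the sum-of-squares bounds of degree $d$ defined in Section 2 has integral $O((\log d)^3/d)$ (Theorem 3). Moreover:
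   - it is $O((\log d)^5/d)$ at almost every initial state;
   - it tends to zero outside a set of dimension at most $n-1$, where $n$ is the state dimension;
   - it is $O(1/d)$ up to logarithms wherever Hörmander's condition holds.
3. **Optimality.** At a time instant, the error is at least $c/d$ whenever the surviving trajectories have a density bounded below near a point of the target's boundary (Theorem 4). Over a horizon, the integrated error can also be at least $c/d$ (Example 3).

The proofs use several known ideas. Perimeter estimates for sets with interior balls or cones appear in deterministic control [15, 16]. We apply such an estimate to each realization of a stochastic flow. Smoothing a supersolution of a perturbed equation is Krylov's method of shaking the coefficients [17], and analytic sums of squares appear in [13]. We connect these two methods by showing that a suitable shaking keeps the barrier inequalities valid on a complex neighbourhood.

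Section 2 formulates the problem. Section 3 proves the stability estimate, and Section 4 bounds the gap. Section 5 gives examples, and Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|$ is the supremum norm, and $A:B=\operatorname{tr}(A^\top B)$. Inequalities between vectors hold entrywise. The constant $C$ may change from line to line.

## 2. Preliminaries

This section introduces the reachability probabilities and the programs that bound them.

Fix $T>0$ and consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$

where $b:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times k}$ are polynomial. Write $X^x$ for the solution starting at $x$. The generator is $\mathcal L=\partial_t+\mathcal A$, with

$$\mathcal Av=b\cdot\nabla v+\tfrac12\sigma\sigma^\top:\nabla^2v.$$

Let $h=(h_i)$ and $g=(g_j)$ be finite lists of polynomials. The constraint set is $\mathcal X=\{h<0\}$ and the target is $\mathcal X_s=\{g\le0\}$.

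**Assumption 1.** The set $\{h\le0\}$ lies in the closed unit ball, and $\emptyset\ne\mathcal X_s\subset\mathcal X$. At each $y\in\{h\le 0\}$ there is a vector $e$ with $\nabla h_i(y)\cdot e<0$ for all $i$ such that $h_i(y)=0$. The same holds for $g$ on $\mathcal X_s$.

This assumption is in force throughout. The unit ball is a normalization. The gradient condition is that of Mangasarian and Fromovitz, and it allows ellipsoids, boxes and full-dimensional polytopes. It does not involve $b$ or $\sigma$. We put $\mathcal C=\overline{\mathcal X\setminus\mathcal X_s}$.

**Definition 1 (Reachability Probabilities I and II).** Let $y:[0,T]\to\mathbb R^n$ be any function, continuous or not. Its outcome $\chi(y)\in\{0,1\}$ is defined as follows.

- Problem I: $\chi(y)=1$ if and only if, for some $t$, $y(t)\in\mathcal X_s$ and $y([0,t])\subset\mathcal X$.
- Problem II: $\chi(y)=1$ if and only if $y(T)\in\mathcal X_s$ and $y([0,T])\subset\mathcal X$.

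For $x\in\mathcal X\setminus\mathcal X_s$, the reachability probability is $P(x)=\mathbb E[\chi(X^x)]$.

These are the two probabilities of [1]. Every statement applies to both unless one is named. The outcome does not depend on the dynamics outside $\overline{\mathcal X}$. In probabilistic arguments we therefore multiply $b$ and $\sigma$ by a smooth compactly supported function equal to $1$ on $[-2,2]^n$.

An *upper barrier* $v(t,x)$ satisfies the following inequalities with the upper signs, for $t\in[0,T]$. A *lower barrier* satisfies them with the lower signs.

$$
\text{I: }\begin{cases}\mp\mathcal Lv\ge0&\text{on }\mathcal C,\\ \pm v\ge0&\text{on }\partial\mathcal X,\\ \pm(v-1)\ge0&\text{on }\partial\mathcal X_s,\\ \pm v(T,\cdot)\ge0&\text{on }\mathcal C,\end{cases}
\qquad
\text{II: }\begin{cases}\mp\mathcal Lv\ge0&\text{on }\overline{\mathcal X},\\ \pm v\ge0&\text{on }\partial\mathcal X,\\ \pm(v(T,\cdot)-1)\ge0&\text{on }\mathcal X_s,\\ \pm v(T,\cdot)\ge0&\text{on }\mathcal C.\end{cases}\tag{2}
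$$

Let $\mathcal D=\mathcal X\setminus\mathcal X_s$ in Problem I and $\mathcal D=\mathcal X$ in Problem II. Let $\tau$ be the minimum of $T$ and the exit time from $\mathcal D$. For a smooth barrier, Dynkin's formula gives

$$\pm\big(v(0,x)-P(x)\big)\ \ge\ \mathbb E\big|v(\tau,X^x_\tau)-\chi(X^x)\big|\ \ge0. \tag{3}$$

**Remark 1.** As in [7], conditions (2) constrain the boundary values of $v$. Corollaries 1, 4 and 6 of [1] constrain $\partial_tv$ on the boundary instead, and their conditions imply (2). Our rates are proved for (2). Some change is necessary for the lower bound in Problem I: by its proof, the bound in [1, Theorem 2] never exceeds the average of the reachability probabilities over all horizons $t\le T$.

For a list $q=(q_l)$ of polynomials in $x$, let $\mathcal Q_d(q)$ consist of the polynomials

$$s_0+s_0'\,t(T-t)+s_0''\,(1-|x|^2)+\sum_ls_lq_l,$$

where all multipliers are sums of squares in $(t,x)$ and every term has degree at most $d$. Each set in (2) is the union of the sets $\{q\ge0\}$ over the following lists.

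| Set | $\overline{\mathcal X}$ | $\mathcal X_s$ | $\partial\mathcal X$ | $\partial\mathcal X_s$ | $\mathcal C$ |
|---|---|---|---|---|---|
| Lists | $(-h)$ | $(-g)$ | $(-h,h_i)$, all $i$ | $(-g,g_j)$, all $j$ | $(-h,g_j)$, all $j$ |

**Definition 2.** A *barrier of order $d$* is a polynomial $v$ of degree at most $d$ such that each left-hand side in (2) belongs to $\mathcal Q_d(q)$ for every list $q$ of the corresponding set. The *gap* is

$$G_d(x)=\inf_{v^+}v^+(0,x)-\sup_{v^-}v^-(0,x),$$

where $v^+$ and $v^-$ range over the upper and lower barriers of order $d$.

Both terms are values of semidefinite programs, and they enclose $P(x)$. The gap is non-increasing in $d$. It is at most $1$, because $v^+=1$ and $v^-=0$ are feasible.

**Lemma 1.** There are constants $c_0\in(0,1)$ and $C_0$ with the following properties.

(a) If $A$ is $\mathcal X_s$ or $\mathbb R^n\setminus\mathcal X$, and $y\in A$, then there is a unit vector $e$ such that $y+\lambda(e+u)\in A$ for all $0\le\lambda\le c_0$ and $|u|\le c_0$.

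(b) If $q$ is a list for a set $S$ in the table, $x\in[-2,2]^n$, $r>0$ and $q(x)\ge-r$, then $\operatorname{dist}(x,S)\le C_0r$.

*Proof.* Take a boundary point of $\overline{\mathcal X}$ or $\mathcal X_s$, and the direction $e$ from Assumption 1. Near this point, the inactive constraints remain bounded away from zero. The active ones decrease at a rate bounded below along all directions close to $e$. This gives cones in direction $e$ for the set and in direction $-e$ for the closure of its complement.

For small $r$, a nearby point violating the constraints by at most $r$ enters the set after a step $Cr$ along $e$. A nearby point of the set at which some constraint is at least $-r$ leaves it after a step $Cr$ along $-e$. Compactness makes these statements uniform and gives (a) and (b). For $r$ bounded away from zero, (b) is trivial. ∎

Let $\sigma_1,\dots,\sigma_k$ be the columns of $\sigma$, and put $\sigma_0=b-\frac12\sum_jD\sigma_j\,\sigma_j$. *Hörmander's condition* holds at $x_0$ if $\sigma_1,\dots,\sigma_k$ and their iterated Lie brackets with $\sigma_0,\dots,\sigma_k$ span $\mathbb R^n$ at $x_0$. In that case, by Kusuoka and Stroock [18], there are $C,\nu>0$ such that

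$$X_t^{x_0}\text{ has a density bounded by }Ct^{-\nu},\qquad 0<t\le1. \tag{4}$$

## 3. Bounding the Effect of Perturbations

This section shows that few trajectories have an outcome that a small perturbation can change. We fix the noise and vary the initial state.

The solutions of (1) form a flow of smooth diffeomorphisms $\Phi_t(x)=X_t^x$, equal to the identity outside a compact set. By the standard moment estimates for flows [19, Chapter 4], Sobolev's inequality and Kolmogorov's criterion,

$$M=1+\sup_{t\le T}\Big(\|D\Phi_t\|+\|(D\Phi_t)^{-1}\|+\|D^2\Phi_t\|\Big)+\sup_{s<t\le T}\frac{\|\Phi_t-\Phi_s\|}{(t-s)^{1/3}}$$

has finite moments of all orders. No non-degeneracy is needed for this.

### 3.1. Fragile Trajectories

Call a continuous path $z$ *$r$-fragile* if $\chi$ is not constant on the set of functions $y$ with $\|y-z\|<r$. This is an open condition on $(z,r)$.

We need a form of Kneser's inequality for parallel sets [20].

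**Lemma 2.** Let $Z$ be compact, and let $B$ be a convex body with $0$ in its interior. For $\lambda\ge1$,
$$\operatorname{vol}(Z+\lambda B)\le\lambda^n\operatorname{vol}(Z+B).$$

*Proof.* Suppose first that $Z$ is finite. Assign each point $x$ to the $z\in Z$ minimizing the $B$-gauge of $x-z$, breaking ties in a fixed order. By the triangle inequality, the cell of $z$ is star-shaped about $z$. Contraction by $1/\lambda$ about $z$ therefore maps the part of this cell in $Z+\lambda B$ into its part in $Z+B$. Summing over the cells proves the inequality.

For compact $Z$ and $\lambda'>\lambda$, some finite $Z'\subset Z$ satisfies $Z+\lambda B\subset Z'+\lambda'B$. Apply the finite case and let $\lambda'\downarrow\lambda$. ∎

**Proposition 1.** There is a constant $C$ such that, almost surely, for every $r>0$,

$$\operatorname{vol}\{x:\ |x|\le2,\ X^x\text{ is }r\text{-fragile}\}\le CM^Cr.$$

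The same constant works for all shorter horizons.

*Proof.* Let $D_0=\operatorname{dist}(\mathcal X_s,\mathbb R^n\setminus\mathcal X)$, $\rho=c_0/(4M^2)$ and $\eta=Mr/\rho^2$. We may assume $r<D_0/4$ and $\eta\le1/2$, since otherwise the bound is trivial for large $C$.

*Step 1: finitely many tests.* Divide the horizon into $O(M^3)$ closed intervals of length at most $(D_0/(4M))^3$. On each interval, a function within distance $r$ of $X^x$ has range of diameter less than $D_0$. It cannot meet both $\mathcal X_s$ and $\mathbb R^n\setminus\mathcal X$ there. Its outcome is therefore determined by the tests

$$\text{“does } y \text{ meet } A \text{ during } I\text{?”}$$

where $A$ is one of these two sets and $I$ is one of the intervals or the final instant. Fix one test. It suffices to bound the volume of those $x$ for which this test is not constant on the $r$-ball about $X^x$.

*Step 2: cones.* Let $x'\in\Phi_t^{-1}(A)$, and let $e_0$ be the direction from Lemma 1(a) at $\Phi_t(x')$. Choose a unit vector $e'$ with $D\Phi_t(x')e'=ae_0$, where $1/M\le a\le M$. For $0\le\lambda\le\rho$ and $|u|\le2\rho$, Taylor's formula gives

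$$\Phi_t\big(x'+\lambda(e'+u)\big)=\Phi_t(x')+\lambda a(e_0+u'),\qquad |u'|\le4M^2\rho=c_0.$$

This point lies in $A$.

Fix a $\rho$-net of the unit sphere with $O(\rho^{1-n})$ elements. For $e$ in the net, put

$$B_e=\{\lambda(e+u):0\le\lambda\le\rho,\ |u|\le\rho\}-\rho e.$$

This convex body contains the ball of radius $\rho^2$ about $0$. We have shown that every point of $\Phi_t^{-1}(A)$ belongs to a translate of some $B_e$ contained in $\Phi_t^{-1}(A)$.

*Step 3: volume.* Define the compact sets

$$Z_e=\{z:\ |z|\le4,\ z+B_e\subset\Phi_t^{-1}(A)\text{ for some }t\in I\}.$$

Suppose the test is not constant on the $r$-ball about $X^x$. Some function in this ball meets $A$ at a time $t\in I$, so $x$ is within $Mr$ of $\Phi_t^{-1}(A)$. By Step 2, $x\in Z_e+(1+\eta)B_e$ for some $e$.

On the other hand, $x\notin Z_e+(1-\eta)B_e$. Otherwise the ball of radius $Mr$ about $x$ would lie in a single set $\Phi_t^{-1}(A)$ with $t\in I$, and every function in the $r$-ball would meet $A$ at that time.

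By Lemma 2, the difference of these two sets has volume at most

$$\Big[\Big(\frac{1+\eta}{1-\eta}\Big)^n-1\Big]\operatorname{vol}\big(Z_e+(1-\eta)B_e\big)\le C\eta.$$

Summing over the directions and the tests proves the claim. ∎

### 3.2. Perturbed Trajectories

Append $n$ zero columns to $\sigma$, and $n$ independent components to $W$. Let $0<\kappa\le e^{-2}$. A *$\kappa$-perturbation* of $X^x$ is an Itô process, on any filtered space on which $W$ is a Brownian motion, such that

$$dY_t=(b(Y_t)+\beta_t)\,dt+(\sigma(Y_t)+E_t)\,dW_t$$

and, almost surely,

$$|Y_0-x|\le\kappa,\qquad\int_0^T|\beta_t|\,dt\le\kappa,\qquad\int_0^T|E_t|^2dt\le\frac{\kappa^2}{\log(1/\kappa)}. \tag{5}$$

Taking the supremum over all such processes, define

$$\omega_\kappa(x)=\sup_Y\ \mathbb P\big(\chi(y)\ne\chi(X^x)\text{ for some }y\text{ with }\|y-Y\|<\kappa\big).$$

**Theorem 1.** (a) On $\mathcal X\setminus\mathcal X_s$, the function $\omega_\kappa$ has a Borel majorant with integral at most $C\kappa$.

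(b) If Hörmander's condition holds at $x_0\in\mathcal X\setminus\mathcal X_s$, then $\omega_\kappa(x_0)\le C(x_0)\,\kappa\log^\nu(1/\kappa)$, with $\nu$ as in (4).

*Proof.* Write $X=X^x$, $\xi=Y-X$ and $p=\log(1/\kappa)$.

(a) Let $\bar\xi$ solve the linearized equation

$$d\bar\xi=(Db(X)\bar\xi+\beta)\,dt+\sum_j(D\sigma_j(X)\bar\xi+E_j)\,dW^j,\qquad\bar\xi_0=\xi_0,$$

where $E_j$ is the $j$th column of $E$. The Burkholder–Davis–Gundy and Grönwall inequalities give $\mathbb E\|\xi\|^4\le C\kappa^4$. The terms omitted in the linearization are $O(|\xi|^2)$, so the same inequalities give $\mathbb E\|\xi-\bar\xi\|^2\le C\kappa^4$. Hence $\mathbb P(\|\xi-\bar\xi\|>\kappa)\le C\kappa^2$.

With $J_t=D\Phi_t(x)$, variation of constants gives

$$\bar\xi_t=J_t\Big[\xi_0+\int_0^tJ_s^{-1}\Big(\beta-\sum_jD\sigma_j(X)E_j\Big)ds+N_t\Big],\qquad N_t=\int_0^tJ_s^{-1}E\,dW.$$

Each component $N^i$ has quadratic variation at most $M^2\kappa^2/p$. For every integer $j\ge2$, the exponential martingale inequality yields

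$$\mathbb P\big(j-1\le M<j,\ \|N^i\|\ge2j^2\kappa\big)\le2\kappa^{2j^2}.$$

Summing over $i$ and $j$ shows that $\|\xi\|\le CM^3\kappa$ outside an event of probability $C\kappa$. Consequently

$$\omega_\kappa(x)\le C\kappa+\mathbb P\big(X^x\text{ is }CM^3\kappa\text{-fragile}\big). \tag{6}$$

The right-hand side is Borel in $x$. Since $M$ does not depend on $x$, Fubini's theorem and Proposition 1 bound its integral by $C\kappa$. The constant also works for shorter horizons.

(b) We may assume that $\kappa$ is small. Put $t_1=c_1/p$, with $c_1>0$ small. The Burkholder–Davis–Gundy constant in $L^p$ is $O(\sqrt p)$ for continuous martingales. Thus the finite quantity $f=(\mathbb E\sup_{t\le t_1}|\xi_t|^p)^{1/p}$ satisfies

$$f\le2\kappa+Ct_1f+C\sqrt p\,\big(\sqrt{t_1}\,f+\kappa/\sqrt p\big).$$

For small $c_1$ this gives $f\le C\kappa$. By Markov's inequality, there is a constant $C_1\ge1$ such that $\sup_{t\le t_1}|\xi_t|\le C_1\kappa$ outside an event of probability $e^{-p}=\kappa$.

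Fix a closed ball about $x_0$ inside $\mathcal X\setminus\mathcal X_s$. For small $c_1$, the exponential martingale inequality shows that $X$ stays in this ball until $t_1$, outside an event of probability $C\kappa$.

Outside these two events, every function within $\kappa$ of $Y$ stays in $\mathcal X\setminus\mathcal X_s$ until $t_1$. Its outcome is then decided on $[t_1,T]$. Conditionally on the past, $Y$ is a $C_1\kappa$-perturbation on that interval of the trajectory starting at $X_{t_1}$. Integrating the majorant from (a) against the density in (4) gives $\omega_\kappa(x_0)\le C\kappa+Ct_1^{-\nu}\kappa$. ∎

**Corollary 1.** Let $\widehat X^x$ be the piecewise constant Euler–Maruyama path with small step $\Delta t$ dividing $T$. The bias $|\mathbb E\chi(\widehat X^x)-P(x)|$ has integral $O(\sqrt{\Delta t}\log(1/\Delta t))$ over $\mathcal X\setminus\mathcal X_s$. It is $O(\sqrt{\Delta t}\log^{1+\nu}(1/\Delta t))$ at each initial state satisfying Hörmander's condition.

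*Proof.* The continuous Euler interpolation $Y$ has $|\beta_t|+|E_t|\le C|Y_t-\widehat X_t^x|$. Outside an event of probability $C\Delta t$, we have $\|Y-\widehat X^x\|\le C\sqrt{\Delta t\log(1/\Delta t)}$. Set $\beta$ and $E$ to zero once this bound fails. The result is a $\kappa$-perturbation with $\kappa=C\sqrt{\Delta t}\log(1/\Delta t)$. The bias is therefore at most $\omega_\kappa(x)+C\Delta t$. ∎

For killed diffusions, the order $1/2$ is known under ellipticity [21], and under hypoellipticity with a non-characteristic boundary [22]. Corollary 1 imposes no condition on the noise at the boundary.

## 4. Bounding the Gap

This section converts Theorem 1 into degree bounds, and then proves lower bounds.

All four barriers come from one construction. Choose sets $\Gamma,F\subset\overline{\mathcal D}$ and a favourable outcome as follows.

| Barrier | $\Gamma$ | $F$ | Favourable outcome |
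|---|---|---|---|
| I, upper | $\partial\mathcal X_s$ | $\emptyset$ | $1$ |
| II, upper | $\emptyset$ | $\mathcal X_s$ | $1$ |
| I or II, lower | $\partial\mathcal X$ | $\mathcal C$ | $0$ |

Let $\pi(x)$ be the probability of the favourable outcome. We seek $u$ with

$$-\mathcal Lu\ge0\text{ on }\overline{\mathcal D},\qquad u\ge0\text{ on }\{|x|\le1\},\qquad u\ge1\text{ on }\Gamma,\qquad u(T,\cdot)\ge1\text{ on }F. \tag{7}$$

Then $v=u$ is an upper barrier in the first two rows, and $v=1-u$ is a lower barrier in the last.

For small $\varepsilon>0$, put

$$\ell=\log(1/\varepsilon),\quad r=20n\varepsilon\ell,\quad R=K_1r,\quad R'=K_1R^2/\varepsilon,\quad\delta=c\varepsilon,\quad\kappa=K_2\varepsilon\ell^2.$$

We choose $K_1\ge C_0+3$ large, then $c$ small, then $K_2$ large, all independently of $\varepsilon$. The lemmas below hold for all sufficiently small $\varepsilon$.

We also use the clock

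$$\theta(t)=\sqrt{T-t+9R^2},\qquad\text{in which}\qquad-2\theta\mathcal L=\partial_\theta-2\theta\mathcal A. \tag{8}$$

Smoothing at scale $\varepsilon$ in $t$ could blur the terminal condition over a distance $\sqrt\varepsilon$. Smoothing in $\theta$ avoids this loss. It also matches the finer resolution that polynomials have near the end of an interval.

### 4.1. Constructing Barrier Functions

We start from an auxiliary controlled process. Let

$$\mathcal O=\{(\theta,z):\ 2R<\theta<\theta(0)+R,\ \operatorname{dist}(z,\mathcal D)<R\}.$$

Let $\mathcal G$ consist of the points of $\mathcal O$ at which either $\operatorname{dist}(z,\Gamma)<R$, or both $\theta<4R$ and $\operatorname{dist}(z,F)<R$.

A *control* is a triple $a=(\gamma,\beta,E)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n\times(k+n)}$ with $|\gamma|\le R$, $|\beta|\le R'$ and $|E|\le R$. Let $P_s^a$ be the semigroup of the diffusion with generator

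$$\mathcal H_a=-\partial_\theta+2(\theta+\gamma)\Big[(b+\beta)\cdot\nabla+\tfrac12(\sigma+E)(\sigma+E)^\top:\nabla^2\Big],$$

killed on leaving $\mathcal O$.

We take an envelope in the manner of Nisio [23]. Fix a countable dense set of controls. Let the sequence $(a_j,s_j)$ contain each pair of such a control and a positive rational infinitely often. Define

$$w_0=1_{\mathcal G},\qquad w_{j+1}=\max\big(w_j,P^{a_j}_{s_j}w_j\big),\qquad w=\lim_jw_j.$$

Then $w$ is Borel, $0\le w\le1$, $w=1$ on $\mathcal G$, and $w=0$ outside $\mathcal O$. By monotone convergence, $P_s^aw\le w$ for every pair in the sequence.

**Lemma 3.** If $x\in\mathcal X\setminus\mathcal X_s$ and $|(\theta',z)-(\theta(0),x)|\le r$, then
$$w(\theta',z)\le\pi(x)+\omega_\kappa(x)+\kappa.$$

*Proof.* By induction, $w_j(\theta',z)$ is the probability that a certain piecewise constant policy stops in $\mathcal G$ before leaving $\mathcal O$. At each stage, this policy applies or skips the next control according to which term attains the maximum.

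Run the controlled process in the clock

$$t=\lambda(\theta'^2-\theta^2),\qquad\lambda=\frac{T}{\theta'^2-4R^2}=1+O(R).$$

Then $\theta=2R$ corresponds to $t=T$, and the spatial component satisfies

$$dY=\alpha\,(b(Y)+\beta)\,dt+\sqrt\alpha\,(\sigma(Y)+E)\,dW,\qquad\alpha=\frac{\theta+\gamma}{\lambda\theta}=1+O(R/\theta).$$

After it is stopped or killed, continue it according to (1).

Its drift differs from $b(Y)$ by $O(R'+R/\theta)$, and its diffusion coefficient differs from $\sigma(Y)$ by $O(R/\theta)$. Since $|dt|=2\lambda\theta\,|d\theta|$, the two integrals in (5) are $O(R')=O(\varepsilon\ell^2)$ and $O(R^2\ell)=O(\varepsilon^2\ell^3)$. Thus $Y$ is a $\kappa$-perturbation of $X^x$ when $K_2$ is large.

The condition $\theta<4R$ means $t>T-12\lambda R^2$. The oscillation of $Y$ on this final interval exceeds $\kappa/2$ with probability at most $Ce^{-\kappa^2/(CR^2)}\le\kappa$.

Outside that event, suppose the policy succeeds and stops at time $\tau'$. Up to $\tau'$, the process $Y$ stays within $R$ of $\mathcal D$. There are two cases.

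- If $\operatorname{dist}(Y_{\tau'},\Gamma)<R$, there is a function $y$ with $\|y-Y\|<\kappa$ that lies in $\mathcal D$ before $\tau'$ and in $\Gamma$ at $\tau'$.
- Otherwise $\tau'$ lies in the final interval and $\operatorname{dist}(Y_{\tau'},F)<R$. There is then a function $y$ with $\|y-Y\|<\kappa$ that stays in $\mathcal D$ on $[0,T]$. We can make it end in $\mathcal X_s$ if $F=\mathcal X_s$, and in $\mathcal X\setminus\mathcal X_s$ if $F=\mathcal C$.

In both cases $y$ has the favourable outcome. Hence $w_j(\theta',z)\le\pi(x)+\omega_\kappa(x)+\kappa$. Let $j\to\infty$. ∎

The next lemma shows that the slack in the supersolution inequality controls the derivatives of $w$. Put $\mathcal A_0=\mathcal A+\frac{R^2}{8}\Delta$.

**Lemma 4.** The distribution $m=\partial_\theta w-2\theta\mathcal A_0w$ is a non-negative measure on $\mathcal O$. As measures on $\mathcal O$,

$$R|\mathcal A_0w|+\theta R'|\nabla w|+\theta R|\sigma^\top\nabla^2w|+\theta R^2|\nabla^2w|\le Cm, \tag{9}$$

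where $C$ depends only on $n$ and $k$.

*Proof.* Let $0\le\psi\in C_c^\infty(\mathcal O)$, and take a control $a$ in the dense set. For rational $s>0$ we have $\int\psi\,(P_s^aw-w)\le0$.

Extend the coefficients of the controlled diffusion smoothly, with compact support. From $\operatorname{supp}\psi$, killing occurs before time $s$ with probability $o(s)$. The adjoint of the unkilled semigroup maps $\psi$ to $\psi+s\mathcal H_a^*\psi+o(s)$ in $L^1$. Dividing by $s$ and letting $s\downarrow0$ gives $\mathcal H_aw\le0$ in the sense of distributions. By continuity in $a$, this holds for every control.

Write $E=(E',E'')$, with blocks of $k$ and $n$ columns. The control $\gamma=0$, $\beta=0$, $E=(0,\frac R2I)$ gives $m\ge0$.

Whenever $m+\mu\ge0$ and $m-\mu\ge0$, the distribution $\mu$ is a measure with $|\mu|\le m$. We apply this to four variations of the control above.

- Taking $\gamma=\pm R$ bounds $2R\mathcal A_0w$.
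- Taking $\beta=\pm R'e_i$, where $e_i$ is a coordinate vector, bounds $2\theta R'\partial_iw$.
- Taking $E'=\pm\frac R2e_ie_j^\top$ and $E''=(\frac{R^2}4I-E'E'^\top)^{1/2}$ leaves $EE^\top$ unchanged. It bounds $\theta R\sum_l\sigma_{lj}\partial_{li}w$.
- Taking $E'=0$ and $E''=(\frac{R^2}4I\pm S)^{1/2}$, with $S$ symmetric and $|S|\le R^2/4$, bounds $\theta\,S:\nabla^2w$.

Together these give (9). ∎

We now smooth $w$ with the probability kernel

$$K(\zeta)=\prod_{i=0}^n\frac{\operatorname{sech}(\zeta_i/\varepsilon)}{\pi\varepsilon}.$$

For real $\zeta$, complex $\eta$ with $|\eta|\le\varepsilon$, and $j\le2$,

$$K(\zeta+\eta)=K(\zeta)\big(1+O(|\eta|/\varepsilon)\big),\qquad|D^jK(\zeta+\eta)|\le C\varepsilon^{-j}K(\zeta),\qquad\int_{|\zeta|>r}K\le C\varepsilon^{10}. \tag{10}$$

The first two estimates hold because $\tanh$ and its derivative are bounded on $\{|\operatorname{Im}z|\le1\}$. The third follows from exponential decay and the choice of $r$.

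Put $V=K*w$ and $U(t,x)=V(\theta(t),x)$. Consider the following product of Bernstein ellipses around $[0,T]\times[-1,1]^n$:

$$\Omega_\delta=\big\{\big(T\cos^2(\varphi_0/2),\cos\varphi_1,\dots,\cos\varphi_n\big):\ |\operatorname{Im}\varphi_i|<\delta\big\}.$$

At complex points, $b$ and $\sigma$ denote the original polynomials.

**Lemma 5.** The function $U$ is holomorphic and bounded by $C$ on $\Omega_\delta$. On this set:

(a) $\operatorname{Re}U\ge0$;

(b) $|U-1|\le C\varepsilon^{10}$ if $\operatorname{dist}(\operatorname{Re}x,\Gamma)\le C_0r$, or if $t=T$ and $\operatorname{dist}(\operatorname{Re}x,F)\le C_0r$;

(c) $\operatorname{Re}(-\mathcal LU)\ge-C\varepsilon^7$ if $\operatorname{dist}(\operatorname{Re}x,\mathcal D)\le C_0r$.

*Proof.* On $\Omega_\delta$ we have $T-t=s^2$, where $s=\sqrt T\sin(\varphi_0/2)$ is within $C\delta$ of $[-\sqrt T,\sqrt T]$. On the strip $|\operatorname{Im}s|\le R$, the function $\sqrt{9R^2+s^2}$ is holomorphic, with derivative bounded by $1$. Hence $\zeta=(\theta(t),x)$ is within $C\delta$ of a real point $\zeta_0=(\theta_0,\operatorname{Re}x)$ with $3R\le\theta_0\le\theta(0)$. If $t=T$, we take $\theta_0=3R$.

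For small $c$, (10) now gives holomorphy, boundedness and (a). In case (b), the ball of radius $r$ about $\zeta_0$ lies in $\mathcal G$. Since $1-V=K*(1-w)$, the tail bound in (10) applies.

For (c), choose a cutoff $0\le\psi\le1$ that equals $1$ within distance $r$ of $\zeta_0$ and vanishes beyond distance $2r$, with $|D^j\psi|\le Cr^{-j}$ for $j\le2$. Its support lies in $\mathcal O$. Put

$$\mu=\int\psi(\zeta')K(\zeta_0-\zeta')\,m(d\zeta')\ \ge0.$$

Freeze the coefficients at the complex point $\zeta=(\theta,x)$, and let

$$\mathcal N=\partial_\theta-2\theta\Big[b(x)\cdot\nabla+\tfrac12\sigma(x)\sigma(x)^\top:\nabla^2+\tfrac{R^2}8\Delta\Big]$$

be the resulting operator with constant coefficients. Split the kernel into $\psi K(\zeta-\cdot)$ and $(1-\psi)K(\zeta-\cdot)$. In the second part, keep all derivatives on the kernel and use $|w|\le1$ and (10). This gives

$$\mathcal NV(\zeta)=\big\langle\mathcal Nw,\ \psi K(\zeta-\cdot)\big\rangle+O(\varepsilon^8).$$

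Write $\zeta'=(\theta',z)$ for the integration variable, and put $H=\sigma(x)-\sigma(z)$. Then

$$\mathcal Nw-m=-2(\theta-\theta')\mathcal A_0w-2\theta\,(b(x)-b(z))\cdot\nabla w-\theta\big(\sigma(z)H^\top+H\sigma(z)^\top+HH^\top\big):\nabla^2w.$$

On $\operatorname{supp}\psi$ we have $|\theta|\le2\theta'$, while $\theta-\theta'$, $b(x)-b(z)$ and $H$ are $O(r)$. By (9),

$$|\mathcal Nw-m|\le C\Big(\frac rR+\frac r{R'}+\frac{r^2}{R^2}\Big)m\le\frac C{K_1}m$$

there. Using (10), we obtain

$$\mathcal NV(\zeta)=\mu\big(1+O(K_1^{-1}+c)\big)+O(\varepsilon^8).$$

It remains to remove the added Laplacian. Write $\Delta V=\sum_i\partial_iK*\partial_iw$ and split the kernel in the same way. The gradient bound in (9) gives

$$|\theta R^2\Delta V(\zeta)|\le\frac{CR^2}{\varepsilon R'}\mu+O(\varepsilon^8)=\frac C{K_1}\mu+O(\varepsilon^8).$$

By (8), $-2\theta\mathcal LU=\mathcal NV+\frac14\theta R^2\Delta V$. Since $\theta=\theta_0(1+O(c))$ and $\theta_0\ge\varepsilon$,

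$$-\mathcal LU=\frac\mu{2\theta_0}\big(1+O(K_1^{-1}+c)\big)+O(\varepsilon^7).$$

The constant in $O(K_1^{-1}+c)$ does not depend on $K_1$ or $c$. For large $K_1$ and small $c$, the first term has non-negative real part. ∎

Positivity on a complex neighbourhood yields sums of squares of low degree. The following lemma is proved in the Appendix.

**Lemma 6.** Fix a possibly empty list $q$, a constant $C_2$, and a sufficiently small $c>0$. For small $\varepsilon$, let $p(t,x)$ be a real polynomial of degree at most $C_2\ell/\varepsilon$. Suppose that $|p|\le\varepsilon^{-5}$ on $\Omega_{c\varepsilon}$, and that $\operatorname{Re}p\ge\varepsilon$ at all points of $\Omega_{c\varepsilon}$ with $q(\operatorname{Re}x)\ge-r$. Then $p\in\mathcal Q_{C\ell/\varepsilon}(q)$, with $C$ independent of $p$ and $\varepsilon$.

### 4.2. Upper-bounding the Gap

**Theorem 2.** For every sufficiently large $d$, there are a number $\kappa$ of order $(\log d)^3/d$ and upper and lower barriers $v_d^\pm$ of order $d$ such that

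$$0\le\pm\big(v_d^\pm(0,x)-P(x)\big)\le\omega_\kappa(x)+C\kappa\qquad\text{for all }x\in\mathcal X\setminus\mathcal X_s.$$

*Proof.* If $f$ is holomorphic and bounded by $B$ on $\Omega_\delta$, its tensor Chebyshev coefficient of total degree $j$ is at most $2^{n+1}Be^{-\delta j}$. Its truncation $f_N$ at total degree $N$ therefore satisfies

$$|f-f_N|\le CB\delta^{-n-1}e^{-\delta N/4}\quad\text{on }\Omega_{\delta/2}. \tag{11}$$

Apply this to $U$, with $N$ a large multiple of $\ell/\varepsilon$. The distance from $\Omega_{\delta/4}$ to the complement of $\Omega_{\delta/2}$ is at least $\delta^2/C$. Cauchy's estimates thus give

$$|U-U_N|+|\mathcal L(U-U_N)|\le\varepsilon^2,\qquad|\mathcal LU|\le C\varepsilon^{-4}\quad\text{on }\Omega_{\delta/4}.$$

Define the real polynomial

$$u=U_N+2\varepsilon(1+T-t).$$

The polynomials $-\mathcal Lu$, $u$, $u-1$ and $u(T,\cdot)-1$ are bounded by $\varepsilon^{-5}$ on $\Omega_{\delta/4}$. Take one of them, and a list $q$ for its set in (7), using the empty list for $u$. By Lemmas 1(b) and 5, its real part is at least $\varepsilon$ wherever $q(\operatorname{Re}x)\ge-r$.

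Lemma 6, with $c/4$ in place of $c$, now certifies every inequality in (7) in degree $C_3\ell/\varepsilon$. Setting $t=T$ in the certificate for $u$ also certifies $u(T,\cdot)\ge0$. Hence $u$ or $1-u$, as appropriate, is a barrier of that order.

By Lemma 3 and (10),

$$u(0,x)\le V(\theta(0),x)+C\varepsilon\le\pi(x)+\omega_\kappa(x)+C\kappa.$$

Finally, take $\varepsilon=C_3(\log d)/d$. Then $C_3\ell/\varepsilon\le d$, and $\kappa$ has order $(\log d)^3/d$. The first inequality of the theorem is (3). ∎

We can now state the main result.

**Theorem 3.** Let $b$ and $\sigma$ be arbitrary polynomials, and let Assumption 1 hold. For both problems and $d\ge2$:

(a) There are upper and lower barriers $v_d^\pm$ of order $d$ with

$$\int_{\mathcal X\setminus\mathcal X_s}\big(v_d^+(0,x)-v_d^-(0,x)\big)\,dx\le C\,\frac{(\log d)^3}d.$$

(b) For almost every $x\in\mathcal X\setminus\mathcal X_s$, we have $G_d(x)\le C(x)(\log d)^5/d$.

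(c) The set of $x\in\mathcal X\setminus\mathcal X_s$ at which $G_d(x)\not\to0$ has Hausdorff dimension at most $n-1$.

(d) If Hörmander's condition holds at $x_0\in\mathcal X\setminus\mathcal X_s$, then $G_d(x_0)\le C(x_0)(\log d)^{3+\nu}/d$.

*Proof.* Parts (a) and (d) follow from Theorems 1 and 2. Constant barriers cover the finitely many small values of $d$.

For (b), note that $G_d$ is upper semicontinuous, hence measurable. By (a), the function $\sum_{j\ge1}2^jj^{-5}G_{2^j}$ is integrable, so it is finite almost everywhere. Monotonicity in $d$ gives the claim.

For (c), let $f(x)$ be the probability that $X^x$ is $\rho$-fragile for every $\rho>0$. Theorem 2 and (6) give $\lim_dG_d(x)\le2f(x)$. If $f(x)\ge a>0$ and $|x'-x|\le\rho\le1$, then $X^{x'}$ is $2M\rho$-fragile with probability at least $a$. By Proposition 1 and Fubini's theorem, the $\rho$-neighbourhood of $\{f\ge a\}$ has volume at most $C\rho/a$. So $\{f\ge a\}$ has dimension at most $n-1$. Take the union over $a=1/j$. ∎

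**Remark 2.** The proof of (a) uses only upper bounds on the degrees and coefficients of $b$ and $\sigma$. Its constant therefore stays bounded when the noise is scaled down to zero.

For $\sigma\equiv0$, the function $P$ is the indicator of the reach-avoid set. Within $\mathcal X\setminus\mathcal X_s$, this set lies between $\{v_d^-(0,\cdot)>0\}$ and $\{v_d^+(0,\cdot)\ge1\}$. By (a), their difference has volume $O((\log d)^3/d)$. For uncontrolled systems, this gives a rate for set approximations of the kind introduced in [9].

### 4.3. Lower-bounding the Gap

We use a classical fact [24, Chapter 3]: for every polynomial $p$ of degree at most $d\ge1$,

$$\int_{-1}^1|p(s)-1_{\{s\ge0\}}|\,ds\ge c/d, \tag{12}$$

where $c>0$ is an absolute constant.

**Theorem 4.** Consider Problem II, and let $\mu$ be a finite measure on $\mathcal X\setminus\mathcal X_s$. Suppose that the measure

$$A\mapsto\int\mathbb P\big(X_T^x\in A,\ X^x([0,T])\subset\mathcal X\big)\,\mu(dx)$$

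dominates a positive multiple of Lebesgue measure near some point of $\partial\mathcal X_s$. Then there is $c>0$ such that every polynomial upper or lower barrier $v$ of degree at most $d\ge1$ satisfies

$$\int|v(0,x)-P(x)|\,\mu(dx)\ge c/d.$$

*Proof.* By (3), the integral is at least a positive multiple of $\int_B|v(T,y)-1_{\mathcal X_s}(y)|\,dy$, where $B$ is a small ball about the given boundary point. By Assumption 1, $\mathcal X_s$ is locally one side of a Lipschitz graph. Thus $B$ contains a set of positive volume made of parallel segments of a fixed length, on each of which $1_{\mathcal X_s}$ jumps exactly once, at the midpoint. Apply (12) on each segment and integrate. ∎

## 5. Examples

This section applies the results to three kinds of systems.

**Example 1 (The systems of [1]).** In all the numerical examples of [1], the two sets are balls centred at the origin. The matrix $\sigma$ vanishes on $\{x_1=0\}$, so it is not uniformly elliptic on $\mathcal X$. It is invertible on $\{x_1<0\}$, which contains the initial state $x_0$. Theorem 3(d) therefore applies to both problems.

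The connected open set $\mathcal X\cap\{x_1<0\}$ also meets $\partial\mathcal X_s$. By local ellipticity, the process killed on leaving this set has a positive continuous density in it. Theorem 4 applies with $\mu$ the unit mass at $x_0$. For Problem II we obtain

$$\frac cd\le G_d(x_0)\le\frac{C(\log d)^{3+\nu}}d.$$

**Example 2 (A noisy oscillator).** Consider

$$dX^1=X^2\,dt,\qquad dX^2=f(X^1,X^2)\,dt+dW,$$

where $f$ is any polynomial and the two sets are boxes. The diffusion is nowhere elliptic, and the noise is tangent to two sides of each box. The vector $\sigma_1=(0,1)^\top$ and its bracket with the drift span $\mathbb R^2$ everywhere. Theorem 3(d) and Corollary 1 thus hold from every initial state.

**Example 3 (Sharpness over a horizon).** Take $dX=dt$, $\mathcal X=(-1,1)$, $\mathcal X_s=[\frac12,\frac34]$ and $T=\frac12$. In both problems, $P=0$ on $(-1,0)$ and $P=1$ on $[0,\frac14]$. By (12), every polynomial barrier of degree $d$ has integrated error at least $c/d$. The exponent in Theorem 3(a) is therefore optimal for Problem I as well.

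By continuity, every lower barrier satisfies $v(0,0)\le0$, although $P(0)=1$. Hence $G_d(0)=1$ for all $d$, and the exceptional set in Theorem 3(c) cannot be removed.

## 6. Conclusion

For polynomial SDEs and sets satisfying Assumption 1, the sum-of-squares barriers (2) enclose both reachability probabilities with integrated error $O((\log d)^3/d)$, however degenerate the noise is. Up to logarithms, the same rate holds from almost every initial state and wherever Hörmander's condition holds.

We have not determined whether the logarithmic factors are necessary, and we have not tracked the dependence of the constants on the dimension and the horizon. For Problem I, optimality is proved only for the worst-case integrated error, and particular systems may converge faster.

## Appendix. Sum-of-Squares Representations

*Proof of Lemma 6.* Put $\delta=c\varepsilon$.

*Step 1: holomorphic squares.* Define

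$$S(y)=\frac{\varepsilon^{-4}}{1+e^{(y+r/2)/\varepsilon}},\qquad f_l(x)=S(q_l(x)).$$

At a point of $\Omega_\delta$, put $y=q_l(\operatorname{Re}x)$. Then $q_l(x)=y+O(\delta)$. For small $c$, the function $f_l$ is therefore holomorphic and equals $S(y)(1+O(c))$. We have the following bounds.

- If $y\ge-r/4$, then $S(y)\le\varepsilon^{5n-4}\le\varepsilon$, so $|f_l^2q_l|\le C\varepsilon^2$.
- If $y<-r/4$, then $\operatorname{Re}(-f_l^2q_l)\ge\frac12S(y)^2|y|\ge0$.
- If $y<-r$, this lower bound is at least $\varepsilon^{-8}r/8\ge\varepsilon^{-7}$.

Together with the hypotheses on $p$, these show that $p-\varepsilon/2-\sum_lf_l^2q_l$ has positive real part throughout $\Omega_\delta$. Let $f_0$ be its principal square root. Then

$$p=\frac\varepsilon2+f_0^2+\sum_lf_l^2q_l.$$

The functions $f_0$ and $f_l$ are holomorphic and $O(\varepsilon^{-4})$ on $\Omega_\delta$. They are real on the box $[0,T]\times[-1,1]^n$.

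*Step 2: polynomial squares.* Let $p_0$ and $p_l$ be their Chebyshev truncations at degree $N$, where $N$ is a sufficiently large multiple of $\ell/\varepsilon$. By (11),

$$p=\frac\varepsilon2+p_0^2+\sum_lp_l^2q_l+\varrho,$$

where $\varrho$ is a polynomial of degree $O(\ell/\varepsilon)$ with $|\varrho|\le\varepsilon^{2n+4}$ on the box. The absolute values of its Chebyshev coefficients therefore sum to at most

$$C(\ell/\varepsilon)^{n+1}\varepsilon^{2n+4}\le\varepsilon/2.$$

*Step 3: the remainder.* It now suffices to show that $1\pm\Theta\in\mathcal Q_{2\deg\Theta}(\emptyset)$ for every tensor Chebyshev polynomial

$$\Theta=\prod_{i=0}^nT_{j_i}(y_i),\qquad y_0=2t/T-1,\quad y_i=x_i\ \ (i\ge1).$$

We use the standard identities

$$1\pm\Theta=\tfrac12(1\pm\Theta)^2+\tfrac12(1-\Theta^2),\qquad1-\Theta^2=\sum_i\big(1-T_{j_i}(y_i)^2\big)\prod_{l<i}T_{j_l}(y_l)^2,$$

and $1-T_j(y)^2=(1-y^2)\big(T_j'(y)/j\big)^2$ for $j\ge1$. Finally,

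$$1-y_0^2=\frac{4t(T-t)}{T^2},\qquad1-x_i^2=(1-|x|^2)+\sum_{l\ne i}x_l^2.$$

These give the required representation of $1\pm\Theta$. Hence $\varepsilon/2+\varrho\in\mathcal Q_{C\ell/\varepsilon}(\emptyset)$, and $p\in\mathcal Q_{C\ell/\varepsilon}(q)$. ∎
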